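# Minimax Recovery of the Latent State in the Joint Marked Dynamic Factor Model: Scarce Assessment, Many Marks, and Weak Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A capacity-limited service records the time of every request but the content of only a few. Zhang and Ouyang (2026) model such data through a smooth latent state. For a fixed number of marks and a non-vanishing assessment probability, they estimate the state with squared error $O_p\{(\log n/n)^{2m/(2m+1)}\}$. We remove the logarithm and the growth condition on the sieve, and show that the resulting rate is optimal. We then determine the minimax risk for any assessment probability and any number $P$ of mixed-type marks, whose unknown loadings may be arbitrarily weak. With $N$ assessed calls and total loading strength $\kappa$, the risk has order
$$(N+N_M)^{-2m/(2m+1)}+N^{-1},\qquad N_M=\frac{(N\kappa)^2}{N\kappa+P},$$
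plus $(1+N_M)^{-1}$ when factors must be rotated into position. An explicit estimator attains this risk without knowing $m$ or $\kappa$. Marks improve the rate exactly when $\kappa\gg\max\{1,(P/N)^{1/2}\}$.

## 1 Introduction

Hotlines and dispatch centers must plan for a stream of requests that they can only partly assess. They can try to learn more about this stream by assessing more calls, or by recording more about each assessed call. Comparing these options requires knowing how accurately the stream's temporal structure can be recovered from a given amount of each kind of data.

We study this question in the Joint Marked Dynamic Factor Model (JM-DFM) of Zhang and Ouyang (2026). Their main theorem concerns a spline sieve likelihood estimator of dimension $K$, with attempt intensity of order $n$ and an $m$-smooth state. It bounds the squared error by $O_p(K^{-2m}+K\log n/n)$, provided $K^2\log n/n\to0$. The number of marks is fixed, the assessment probability is bounded below, and no lower bound is given. They name a growing number of marks as a direction for future work.

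Earlier work supplies part of what is needed. The optimal rate for a smooth curve is due to Stone (1982), and rates without logarithms are familiar for finite-dimensional sieves (Birgé and Massart, 1998). For recurrent events, Chen et al. (2025) come within an arbitrarily small power of the optimal rate when the numbers of individuals and event types both grow. Zhang et al. (2022) and Xu and Gu (2026) show that auxiliary variables can sharpen latent estimates in network and mixed-membership models.

A second literature treats weak signals in linear models. The closest result is that of Cai and Zhang (2018, Theorems 3 and 4). For a $p_1\times p_2$ matrix with signal singular value $t$ and independent unit noise, the squared error for the right singular subspace has optimal order $\min\{1,p_2(t^2+p_1)/t^4\}$. Our $N_M$ is the analogue of their $t^4/(t^2+p_1)$. Lyu and Yuan (2025) exploit temporal structure to estimate weak linear factors, and Cai and Yuan (2011) find a transition from a nonparametric to a parametric rate for functional data. These results do not cover nonlinear mixed-type marks observed at random times, nor a normalization that splits identification between labels and marks.

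We make three contributions. First, we prove the bound $O_p(K^{-2m}+K/n)$ for the original estimator, with no restriction on $K$. Second, we construct an adaptive estimator whose risk bound holds for every number and strength of marks and every assessment probability. It starts from binning and transformation, a device taken from Brown et al. (2010). The additional point is that the bias of each transformed mark is, up to a constant in time, proportional to that mark's own loading. Bias therefore does not accumulate over weak marks. Third, we prove a matching lower bound for every regular mark family, and identify when unassessed attempts change the rate.

Section 2 poses the questions, Section 3 gives the model and estimators, and Section 4 states the results. Section 5 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2 Observation Structure and Statistical Questions

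Attempts arrive on $[0,\tau]$, where time is in days and $\tau>1$ is fixed. The attempt intensity has order $n$ and the assessment probability has order $\pi\in(0,1]$. Thus $N=n\pi\ge1$ is the order of the number of assessed calls. An assessed call may carry an issue label and up to $P$ marks, whose loadings have total squared size of order $\kappa\in(0,P]$. We ask three questions.

**Q1.** *Accuracy of the sieve estimator.* Is the logarithmic factor needed?

**Q2.** *Value of the marks.* How much do $P$ marks of strength $\kappa$ help when their loadings must be learned from the same calls?

**Q3.** *Value of unassessed attempts.* Can the arrival times compensate for scarce assessment?

## 3 The Model and Its Estimation

### 3.1 Model Setup

Write $|\cdot|$ for the Euclidean or Frobenius norm. For vector-valued functions on $[0,\tau]$, put
$$[f,g]=\tau^{-1}\int_0^\tau fg^\top dt,\qquad \langle f,g\rangle=\operatorname{tr}[f,g],\qquad \|f\|^2=\langle f,f\rangle .$$

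The latent state is $Z=(G^\top,H^\top)^\top$. The long-term block $G$ has dimension $r_d$, and the within-day block $H$ has dimension $r_h$ and period one. Let $r_*=\max(r_d,r_h)$. Attempt times $t_i$ form a Poisson process with intensity $n\lambda$. Given the times, attempts are independent, each with a label $J_i\in\{1,\dots,J\}$ and conditionally independent marks $W_{i1},\dots,W_{iP}$:
$$
\begin{aligned}
&\log\lambda=\nu+\gamma_d^\top G+\gamma_h^\top H,\\
&\Pr(J_i=j\mid t_i=t)=q_j(t)\propto e^{\zeta_j(t)}, && \zeta=\mu+AG+BH,\\
&W_{ip}\mid(t_i=t,J_i=j)\sim f_p\{\cdot\,;\eta_{pj}(t),\theta_p\}, && \eta_{pj}=\delta_{pj}+M_pZ .
\end{aligned}
$$
The predictor $\eta_{pj}$ is a vector for nominal marks, and $\theta_p$ is a nuisance parameter. Stacking the $M_p$ gives $M=(C,E)$, where $C$ multiplies $G$ and $E$ multiplies $H$. We write $\Theta$ for all parameters and assume $J>r_*$ and $P\ge r_*$.

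### 3.2 Missingness and Likelihood

The set $\Omega_i\subseteq\{0,\dots,P\}$ lists what is recorded for attempt $i$, with $0$ standing for the label. It is empty for an unassessed attempt. Given $t_i$, it is independent of the label and marks, and its law does not involve $\Theta$. This is the mechanism of Zhang and Ouyang (2026) with the operational covariates integrated out.

Let $\mathcal J_i=\{J_i\}$ if the label is recorded, and $\mathcal J_i=\{1,\dots,J\}$ otherwise. Up to a constant, the log likelihood is
$$\ell(\Theta)=-n\int_0^\tau\lambda\,dt+\sum_i\Big[\log\lambda(t_i)+\log\sum_{j\in\mathcal J_i}q_j(t_i)\prod_{p\in\Omega_i\setminus\{0\}}f_p\{W_{ip};\eta_{pj}(t_i),\theta_p\}\Big].$$

### 3.3 Identifiability

We keep the original normalization.

**Condition 1.** The vector $\mu$ and the columns of $A$ and $B$ sum to zero, and $A^\top A=JI$, $B^\top B=JI$. Both $G$ and $H$ are centered. The matrices $C^\top C$ and $E^\top E$ are diagonal with positive, strictly decreasing entries. The first threshold of an ordinal mark is zero.

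Only signs remain free, so our loss is
$$d(\widehat Z,Z)=\min_{I_\pm}\|\widehat Z-I_\pm Z\|,$$
where $I_\pm$ ranges over diagonal sign matrices. This is equivalent, within a factor of two, to the sign-aligned loss of Zhang and Ouyang (2026).

The baseline $\nu$ lies in a finite-dimensional space $\mathcal D$ of bounded functions that includes the constants. Let $\mathcal H$ be the space of periodic functions with zero daily mean. Assume $\mathcal D\cap\mathcal H=\{0\}$ and put $\mathcal G=(\mathcal D+\mathcal H)^\perp$. Then $L^2[0,\tau]$ is the direct sum of the closed spaces $\mathcal D,\mathcal H,\mathcal G$. The associated projections $T_d$ onto $\mathcal G$ and $T_h$ onto $\mathcal H$ are bounded, and both annihilate $\mathcal D$.

### 3.4 Estimation

**The sieve estimator.** Let $\mathcal S_d$ and $\mathcal S_h$ be the clamped and the centered periodic cubic spline spaces, with quasi-uniform knots and dimensions of order $K$. Let $\Pi_0$ be the orthogonal projection onto $\mathcal D+\mathcal S_h$. The sieve consists of the parameters satisfying Condition 1 for which:

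- the coordinates of $G$ lie in $(I-\Pi_0)\mathcal S_d$, and those of $H$ in $\mathcal S_h$;
- all linear predictors are bounded by a constant $R$.

We let $\widehat\Theta$ be any point of the sieve whose log likelihood is within $K$ of the supremum. This includes the estimator of Zhang and Ouyang (2026).

**The split estimator.** Assume that each mark has a statistic $S_p$ and a smooth link $g_p$ with $g_p\{\mathbb ES_p(W)\}=\eta$ (Assumption 3 below). Assign the attempts at random to seven folds, and cut $[0,\tau]$ into $b=\lceil\sqrt N\rceil$ equal bins.

Within a fold, call an attempt *eligible for mark $p$* if its label is recorded and equals $1$ and its mark $p$ is recorded. Let $k_p$ be the smallest number of eligible attempts in a bin. On each bin, let $Y_p$ be $g_p$ applied to the average of $S_p(W_{ip})$ over the first $k_p$ eligible attempts. Set $Y_p=0$ if $k_p=0$.

Define $X$ in the same way from all labeled attempts, treating the label as a multinomial mark with predictor $\zeta$. Stack the $Y_p$ and apply $T_d$ to every coordinate of both curves. Call the results $X^{(a)},Y^{(a)}$ for fold $a$.

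Let $\Pi_K$ be the orthogonal projection onto polynomials of degree less than $K$, and let $\mathcal K=\{1,2,4,\dots\}\cap[1,N]$. Define $\operatorname{sm}(U,U')=\Pi_{\widehat K}U$, where $\widehat K\in\mathcal K$ minimizes $\|\Pi_KU-U'\|$. The estimator of $G$ is computed in five steps.

1. *Compress.* Put $\Gamma=[Y^{(2)},X^{(1)}]$ and $U^{(a)}=\Gamma^\top Y^{(a)}$ for $a=3,4$.
2. *Smooth.* Put $\widehat U=\operatorname{sm}(U^{(3)},U^{(4)})$ and $\widehat X=\operatorname{sm}(X^{(3)},X^{(4)})$.
3. *Calibrate.* Let $\widehat\Phi$ be the coordinatewise projection of $X^{(5)}$ onto the span $\mathcal V$ of the $2J$ coordinates of $\widehat U$ and $\widehat X$.
4. *Normalize.* Let $\widetilde A/\sqrt J$ hold the leading $r_d$ eigenvectors of $[\widehat\Phi,\widehat\Phi]$, and put $\widetilde G=J^{-1}\widetilde A^\top\widehat\Phi$.
5. *Rotate.* Put $\widetilde C^{(a)}=[Y^{(a)},\widetilde G][\widetilde G,\widetilde G]^+$ for $a=6,7$, where $^+$ is the pseudoinverse. Let $\Lambda$ be the symmetric part of $\widetilde C^{(6)\top}\widetilde C^{(7)}$, and let $V$ hold its eigenvectors in decreasing order of eigenvalue. Return $\check G=V^\top\widetilde G$.

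The same steps with $T_h$ and $r_h$ give $\check H$, and hence $\check Z$. Step 2 is hold-out selection, and Step 3 is linear aggregation in the sense of Nemirovski (2000). No step uses $m$ or $\kappa$.

## 4 Theoretical Results

Fix an integer $m\ge1$ and constants $L,L'\ge1$.

**Assumption 1.** The coordinates of $G$ lie in $\mathcal G$ and those of $H$ in $\mathcal H$. Moreover $[G,G]\succeq I/L$ and $[H,H]\succeq I/L$.

**Assumption 2.** For all $t$ and $p\ge1$,
$$\Pr(\Omega_i\ne\varnothing\mid t_i=t)\le\pi,\qquad \Pr(\{0,p\}\subseteq\Omega_i\mid t_i=t)\ge\pi/L .$$

Assumption 1 is the original separation condition. Assumption 2 lets assessment vanish, and does not require any single recording pattern to be common.

**Assumption 3.** The parameter $\xi=(\eta,\theta)$ of $f_p$ has dimension at most $L'$ and ranges over $\{|\eta|\le R\}\times\mathcal T_p$, with $\mathcal T_p$ compact and convex. For all $\xi,\xi'$ in this set:

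(a) The function $\log f_p(w;\xi)$ is twice continuously differentiable in $\xi$, with gradient and Hessian bounded by $F_p(w)$. Also $\mathbb E_\xi F_p^4\le L'$ and $\mathrm{KL}\{f_p(\cdot;\xi),f_p(\cdot;\xi')\}\ge|\xi-\xi'|^2/L'$.

(b) There are a statistic $S_p$ of dimension at most $L'$ and a map $g_p$ such that $\mathbb E_\xi|S_p|^4\le L'$ and $g_p(\mathbb E_\xi S_p)=\eta$. The first three derivatives of $g_p$ are continuous and bounded by $L'$.

Part (a) follows from the identifiability, information and tail conditions of Zhang and Ouyang (2026). It permits differentiation under the integral for statistics with bounded second moments.

Part (b) is used only for the split estimator, and it holds for all four families in their application. For Gaussian marks take $S_p(w)=w$. For Bernoulli, cumulative logit and multinomial logit marks, take category indicators and the appropriate log odds, extended smoothly outside the admissible probabilities.

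**Assumption 4.** The state $Z$ has $m$ continuous derivatives. The norms of $Z$, these derivatives, $\nu$, $(\gamma_d,\gamma_h)$, $\mu$, $\delta_{pj}$ and $M_p$ are everywhere at most $L$. The eigenvalues of $C^\top C$ lie in $[\kappa/L,L\kappa]$ and are at least $\kappa/L$ apart, and likewise for $E^\top E$.

Marks are pervasive when $\kappa\asymp P$ and weak when $\kappa\ll P$. We take $R$ to exceed by at least one the bounds that Assumption 4 implies for $|\log\lambda|$, $|\zeta|$ and $|\delta_{pj}|+|M_pZ|$.

Let $\mathcal P$ be the class of parameters satisfying Condition 1 and Assumptions 1 and 4. Assumption 2 and Assumption 3(a) are in force throughout. The setting of Zhang and Ouyang (2026) corresponds to fixed $P$, $\pi=\kappa=1$ and large $L$. Unless stated otherwise, constants depend only on $\tau,J,r_d,r_h,m,\mathcal D,L,L',R$.

### 4.1 Rate of the Sieve Estimator

**Theorem 1 (Sieve rate without a logarithm).** *Let $m\le4$. There is a constant $c$, which may also depend on $P,\pi,\kappa$ and the knot regularity, such that for all $n$, $K$ and $x\ge1$,*
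$$\sup_{\Theta\in\mathcal P}\Pr\Big\{d(\widehat Z,Z)>x\big(K^{-m}+\sqrt{K/n}\big)\Big\}\le \frac cx .$$
*In particular, $K\asymp n^{1/(2m+1)}$ gives $d^2(\widehat Z,Z)=O_p(n^{-2m/(2m+1)})$.*

Theorem 1 answers Q1, and Theorem 3 will show that its rate cannot be improved. The proof needs only a fixed margin between $R$ and the true predictors. It is unchanged if the finite-dimensional parameters are further restricted to a set containing the truth.

### 4.2 Minimax Risk and the Precision Gained from Marks

Define
$$N_M=\frac{(N\kappa)^2}{N\kappa+P},\qquad
\mathfrak r=(N+N_M)^{-2m/(2m+1)}+\frac1N+\frac{\mathbf 1\{r_*\ge2\}}{1+N_M}.$$

**Theorem 2 (Adaptive upper bound).** *Suppose also that Assumption 3(b) holds. For all $n,\pi,P,\kappa$ as above,*
$$\sup_{\Theta\in\mathcal P}\mathbb E\,d^2(\check Z,Z)\lesssim\mathfrak r .$$

**Theorem 3 (Lower bound).** *Let $L$ exceed a constant depending only on $\tau,J,r_d,r_h,m,\mathcal D$. There is $c>0$ such that, for all $n,\pi,P,\kappa$ as above, all admissible mark families and recording laws, and every possibly randomized estimator $\bar Z$,*
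$$\sup_{\Theta\in\mathcal P}\Pr\{d^2(\bar Z,Z)\ge c\,\mathfrak r\}\ge1/8 .$$

The minimax risk therefore has order $\mathfrak r$, with no condition linking $P$ to $N$. Its three terms have separate sources:

- The first is the cost of learning the shape of the trajectories, to which labels and marks both contribute.
- The second is the cost of learning their scale, which only the labels identify.
- The third is the cost of learning their orientation, which only the marks identify.

**Corollary 1.** *Let $N\to\infty$.*

*(i) $\mathfrak r=o(N^{-2m/(2m+1)})$ if and only if $\kappa/\max\{1,(P/N)^{1/2}\}\to\infty$.*

*(ii) $\mathfrak r\asymp N^{-1}$ if and only if $N_M\gtrsim N^{1+1/(2m)}$.*

*(iii) If $\kappa\asymp P$, then $\mathfrak r\asymp(NP)^{-2m/(2m+1)}+N^{-1}$.*

Corollary 1 answers Q2. With loadings held fixed, as in the precision comparison of Zhang and Ouyang (2026), the marks carry information of order $N\kappa$. Unknown loadings discount this by the factor $N\kappa/(N\kappa+P)$. For example, when $P=N^3$ and $\kappa=N$, the fixed-loading information is of order $N^2$, yet the rate does not improve. Pervasive marks give the parametric rate once $P\gtrsim N^{1/(2m)}$, and further marks do not change its order.

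The class $\mathcal P$ allows demand to be unrelated to the state. To answer Q3, let $\mathcal P_+$ be the subclass with $|\gamma_d|,|\gamma_h|\ge1/L$.

**Proposition 1 (Unassessed attempts).** *Assume the conditions of Theorems 2 and 3. If $r_*\ge2$, the minimax risk over $\mathcal P_+$ still has order $\mathfrak r$. If $r_*=1$ and the functions in $\mathcal D$ are Lipschitz, it has order*
$$(n+N_M)^{-2m/(2m+1)}+N^{-1}.$$

Arrival times thus improve the rate for the whole state only when each time scale has a single factor. Even then, the number of assessed calls sets a floor of order $N^{-1}$.

## 5 Discussion

We have found the minimax risk for the latent state of the JM-DFM in terms of attempt volume, assessment probability, and the number and strength of the marks. In the original fixed-dimensional setting the sieve estimator attains the optimal rate. In general the rate is attained by binning, projection and two eigendecompositions, with no penalty on the loadings.

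Two limitations remain. First, the split estimator is built for its rate and sacrifices constants. We have not shown that the sieve estimator remains optimal when $P$ grows or $\pi$ vanishes. Second, our class has a fixed window, conditionally independent marks, and factors of comparable strength. Sparse loadings or factors of very different strengths may lead to other rates.

## Supplementary Material

Arguments given for $(G,A,C)$ apply equally to $(H,B,E)$.

### S1 A Normalization Lemma

**Lemma S1.** *Let $\Theta\in\mathcal P$, let $\widetilde A^\top\widetilde A=JI$, and let $\widetilde G$ be square integrable.*

*(i) Some orthogonal $O$ satisfies $\|\widetilde G-OG\|\lesssim\|\widetilde A\widetilde G-AG\|$.*

*(ii) Let $O$ be orthogonal, and let $V$ hold the decreasingly ordered eigenvectors of a symmetric matrix $\Lambda$. Then*
$$d(V^\top\widetilde G,G)\lesssim\|\widetilde G-OG\|+\mathbf 1\{r_d\ge2\}\min\{1,|\Lambda-OC^\top CO^\top|/\kappa\}.$$

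*(iii) If $\|\widetilde G-OG\|\le(2\sqrt L)^{-1}$, then $[\widetilde G,\widetilde G]\succeq I/(4L)$.*

*Proof.* (i) Put $u=\|\widetilde A\widetilde G-AG\|$ and $Q=J^{-1}\widetilde A^\top A$. Since $\widetilde A^\top(\widetilde AQ-A)=0$,
$$u^2=J\|\widetilde G-QG\|^2+\|(\widetilde AQ-A)G\|^2 .$$
Assumption 1 gives $|\widetilde AQ-A|\le\sqrt L\,u$. The singular values of $Q$ equal those of $\widetilde AQ/\sqrt J$, so they are within $O(u)$ of one. The orthogonal polar factor $O$ of $Q$ therefore has $|Q-O|\lesssim u$, which proves (i).

(ii) We have $\|V^\top\widetilde G-I_\pm G\|\le\|\widetilde G-OG\|+L|V^\top O-I_\pm|$. The last norm is bounded, and can be made zero if $r_d=1$.

We use the Davis–Kahan theorem in the following form (Yu et al., 2015). If an eigenvalue of a symmetric matrix is at distance $g$ from the others, a symmetric perturbation $\Delta$ moves its unit eigenvector by at most $2^{3/2}|\Delta|/g$, up to sign. The eigenvectors of $OC^\top CO^\top$ are the columns of $O$, and $g\ge\kappa/L$. This proves (ii).

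(iii) For a unit vector $v$, $\|v^\top\widetilde G\|\ge L^{-1/2}-\|\widetilde G-OG\|$. ∎

### S2 Proof of Theorem 1

Put $\epsilon_n=K^{-m}+\sqrt{K/n}$. Let $\xi_\Theta(t)$ collect $\log\lambda(t)$, $\zeta(t)$ and all $\{\eta_{pj}(t),\theta_p\}$, and let $\xi^\star$ be its true value. On the sieve, each coordinate of $\xi_\Theta$ lies in $\mathcal D+\mathcal S_d+\mathcal S_h$, a space of dimension $O(K)$.

On the sieve, $AG$ is orthogonal to $\mu+BH$, and $T_h(\mu+BH)=BH$. Since $|\zeta|\le R$, it follows that $\|\widehat Z\|\lesssim1$. The theorem is therefore immediate for bounded $K$, and we may take $K$ large.

*Step 1: a comparison point.* By standard spline approximation (de Boor, 2001), there are $g_K$ and $H_K$, with coordinates in $\mathcal S_d$ and $\mathcal S_h$, uniformly within $O(K^{-m})$ of $G$ and $H$. Put $G_K=(I-\Pi_0)g_K$. Since $\Pi_0G=0$, we have $G_K-G=(I-\Pi_0)(g_K-G)$.

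For $f\in\mathcal D+\mathcal S_h$, boundedness of $T_h$ and the inverse inequality for splines give $\sup|f|\lesssim\sqrt K\|f\|$. Hence
$$\|G_K-G\|\lesssim K^{-m},\qquad \sup|G_K-G|\lesssim K^{1/2-m}.$$
For large $K$, the trajectories $(G_K,H_K)$ and the true finite-dimensional parameters thus form a point of the sieve. Its predictor $\xi_K$ satisfies $\|\xi_K-\xi^\star\|\lesssim K^{-m}$.

*Step 2: curvature.* Let $\mathrm{KL}_t$ be the divergence between the laws, under $\xi^\star$ and $\xi$, of the record of an attempt at time $t$. Then
$$\mathbb E\{\ell(\xi^\star)-\ell(\xi)\}=n\int_0^\tau\{\lambda^\star\log(\lambda^\star/\lambda)-\lambda^\star+\lambda+\lambda^\star\mathrm{KL}_t\}\,dt .$$
The divergence $\mathrm{KL}_t$ is at most that of the complete content. For each $p$, it is at least $\pi/L$ times that of $(J_i,W_{ip})$.

Each mark divergence is of the order of the squared parameter distance, by Assumption 3(a) and a Taylor expansion. The same holds for the label divergence, because $\zeta$ is bounded and sums to zero. As every $q_j$ is bounded below,
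$$\mathbb E\{\ell(\xi^\star)-\ell(\xi)\}\asymp n\|\xi-\xi^\star\|^2. \tag{S1}$$

*Step 3: fluctuation.* Let $\Delta(\xi)$ be $\ell(\xi)-\ell(\xi_K)$ minus its mean. Log-sum-exp is Lipschitz, so the $i$th summand of $\ell$ is a Lipschitz function of $\xi(t_i)$. Its Lipschitz constant is $\bar F_i\asymp1+\sum_{p\in\Omega_i\setminus\{0\}}F_p(W_{ip})$, and $\mathbb E(\bar F_i^2\mid t_i)\lesssim1$.

We use Maurer's (2016) contraction inequality. If $\psi_i(\xi)-\psi_i(\xi')\le|\phi_i(\xi)-\phi_i(\xi')|$ on a countable set, then for independent random signs $\sigma_i,\sigma_{ik}$,
$$\mathbb E\sup_\xi\sum_i\sigma_i\psi_i(\xi)\le\sqrt2\,\mathbb E\sup_\xi\sum_{i,k}\sigma_{ik}\phi_i(\xi)_k .$$
Continuity reduces our suprema to countable ones.

Symmetrize with an independent copy of the data. The difference of the two point processes is a Poisson process of doubled intensity with independent random signs. Apply the inequality with $\phi_i(\xi)=\bar F_i\,(\xi-\xi_K)(t_i)$, and expand in an orthonormal basis $(e_l)$ of $\mathcal D+\mathcal S_d+\mathcal S_h$. By Cauchy–Schwarz,
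$$\mathbb E\sup_{\|\xi-\xi_K\|\le u}\Delta(\xi)\lesssim u\Big\{\sum_{k,l}\mathbb E\sum_i\bar F_i^2e_l(t_i)^2\Big\}^{1/2}\lesssim u\sqrt{nK}. \tag{S2}$$

Suppose $y\epsilon_n<\|\widehat\xi-\xi_K\|\le2y\epsilon_n$, with $y$ above a large constant. Then (S1) and $\ell(\widehat\xi)\ge\ell(\xi_K)-K$ force $\Delta(\widehat\xi)\gtrsim ny^2\epsilon_n^2$. By (S2) and Markov's inequality, this has probability $O(1/y)$. Summing over $y=x,2x,4x,\dots$ gives
$$\Pr(\|\widehat\xi-\xi_K\|>x\epsilon_n)\lesssim1/x .$$

*Step 4: from predictors to the state.* Put $u=\|\widehat\xi-\xi_K\|+K^{-m}$. Decompose the label coordinates of $\widehat\xi-\xi_K$, and its mark coordinates with $j=1$, as at the start of the proof. This gives
$$\|\widehat A\widehat G-AG\|+\|\widehat C\widehat G-CG\|\lesssim u .$$
By Lemma S1(i), $\|\widehat G-OG\|\lesssim u$ for some orthogonal $O$. Hence $\|(\widehat C-CO^\top)\widehat G\|\lesssim u$.

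If $u$ is small, Lemma S1(iii) gives $|\widehat C-CO^\top|\lesssim u$. Lemma S1(ii) with $\Lambda=\widehat C^\top\widehat C$ and $V=I$ then gives $d(\widehat G,G)\lesssim u$. If $u$ is not small, this bound follows from $\|\widehat Z\|\lesssim1$. Step 3 completes the proof. ∎

### S3 Reduction to a Linear Model

**Lemma S2.** *Let $W_1,\dots,W_k$ be independent with $W_i\sim f_p(\cdot\,;\delta+x_i,\theta)$, where $|\delta|,|\delta+x_i|\le R$. Put $T=g_p\{k^{-1}\sum_iS_p(W_i)\}$, and let $\alpha$ be the mean of $T$ when all $x_i=0$. Then $\mathbb E|T-\mathbb ET|^2\lesssim1/k$ and*
$$\Big|\mathbb ET-\alpha-k^{-1}\sum_ix_i\Big|\lesssim\max_i|x_i|\,\Big(k^{-1}+\max_{i,l}|x_i-x_l|\Big).$$

*Proof.* Drop the index $p$. The variance bound holds because $g$ is Lipschitz.

For $v\in[0,1]$, let $\mathbb E_v$ refer to the predictors $\eta_i=\delta+vx_i$. Write $\psi(\eta)=\mathbb E_{\eta,\theta}S$ and $u_i=x_i^\top\nabla_\eta\log f(W_i;\eta_i,\theta)$. Then $\mathbb E_vu_i=0$, $|u_i|\le|x_i|F(W_i)$, and
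$$\frac{d}{dv}\mathbb E_vT=\sum_i\mathbb E_v(Tu_i).$$

Let $\bar S_i$ be the average of the statistics with $S(W_i)$ replaced by $\psi(\eta_i)$. It is independent of $W_i$. Expand $g$ about $\bar S_i$. The constant term contributes nothing, and the quadratic remainder is controlled by the fourth moments of $S$ and $F$. Hence
$$\mathbb E_v(Tu_i)=k^{-1}\,\mathbb E_v\{Dg(\bar S_i)\}\,D\psi(\eta_i)x_i+O(|x_i|k^{-2}).$$

The variable $\bar S_i$ has mean $k^{-1}\sum_l\psi(\eta_l)$ and variance $O(1/k)$. Since $\psi$ is Lipschitz and $g$ has three bounded derivatives,
$$\mathbb E_vDg(\bar S_i)=Dg\{\psi(\eta_i)\}+O\big(k^{-1}+\max_l|x_l-x_i|\big).$$
Differentiating $g\{\psi(\eta)\}=\eta$ gives $Dg\{\psi(\eta_i)\}D\psi(\eta_i)x_i=x_i$. Sum over $i$ and integrate over $v$. ∎

Call a random function $\varepsilon$ a *$v$-noise* if $\mathbb E\langle\varepsilon,f\rangle^2\le v\|f\|^2$ for every deterministic $f$. It need not have mean zero. A function with $\mathbb E\|\varepsilon\|^2\le v$ is a $v$-noise, and a bounded operator maps a $v$-noise to an $O(v)$-noise. If a matrix $Q$ and a function $f$ are jointly independent of a $v$-noise $\varepsilon$, then summing over entries gives
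$$\mathbb E\,|[Q^\top\varepsilon,f]|^2\le v\,\mathbb E(|Q|^2\|f\|^2). \tag{S3}$$

**Lemma S3.** *The folds are independent, and in each fold*
$$X^{(a)}=AG+e^{(a)},\qquad Y^{(a)}=CG+\beta^{(a)}+\varepsilon^{(a)} .$$
*Here $e^{(a)}$ and $\varepsilon^{(a)}$ are $O(1/N)$-noises, $\mathbb E\|e^{(a)}\|^2\lesssim1$, and $\mathbb E\|\beta^{(a)}\|^2\lesssim\kappa/N$.*

*Proof.* Independence follows from Poisson thinning. Fix a fold and work before applying $T_d$.

The numbers of attempts eligible for mark $p$ in the bins are Poisson with means at least $c\sqrt N$. A Chernoff bound and a union bound over bins give $\Pr(k_p<c\sqrt N/2)\le be^{-c\sqrt N/8}\lesssim1/N$. With $k_p^+=\max(k_p,1)$, it follows that
$$\mathbb E(k_p^+)^{-2}\lesssim1/N .$$
No union bound over $p$ will be needed.

Condition on the times, recording patterns and labels. In each bin, apply Lemma S2 with $\delta=\delta_{p1}$ and $x_i=M_pZ(t_i)$. Every bin uses the same sample size $k_p$, so $\alpha$ takes the same value $\alpha_p$ in every bin. Since $Z$ is Lipschitz and $|M_p|\le L$,
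$$Y_p=\alpha_p+M_pZ+\beta_p+\varepsilon_p,\qquad \sup_t|\beta_p(t)|\lesssim|M_p|\,(1/k_p^++1/b),$$
where $\varepsilon_p$ is $Y_p$ minus its conditional mean. This also holds when $k_p=0$, with $\alpha_p=0$, $\varepsilon_p=0$ and $\beta_p=-M_pZ$. As $\sum_p|M_p|^2\lesssim\kappa$, we obtain $\mathbb E\|\beta\|^2\lesssim\kappa/N$.

Conditionally, the values of $\varepsilon_p$ on the bins are centered, independent across bins and marks, and have variance $O(1/k_p^+)$. By Cauchy–Schwarz within each bin,
$$\mathbb E\langle\varepsilon,f\rangle^2\lesssim\sum_p\mathbb E(1/k_p^+)\,b^{-1}\|f_p\|^2\lesssim\|f\|^2/N .$$
Applying $T_d$ removes $\alpha_p$ and the terms in $H$.

For the labels, condition only on times and patterns. Repeat the argument with loadings $(A,B)$ and the centered log-ratio link, and absorb the bias into $e$. ∎

**Lemma S4.** *Let $U,U'$ be independent copies of $\vartheta+\beta+\varepsilon$, with values in $\mathbb R^J$, where $\vartheta$ is deterministic and $\varepsilon$ is a $v$-noise. For every $K\in\mathcal K$,*
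$$\mathbb E\|\operatorname{sm}(U,U')-\vartheta\|^2\lesssim\|\vartheta-\Pi_K\vartheta\|^2+v(K+\#\mathcal K)+\mathbb E\|\beta\|^2 .$$

*Proof.* Put $x=\|\Pi_{\widehat K}U-\vartheta\|$ and $y=\|\Pi_KU-\vartheta\|$. For $K'\in\mathcal K$, let $w_{K'}$ be $\Pi_{K'}U-\Pi_KU$ scaled to unit norm, or zero if this difference vanishes. Put $z=\|\beta'\|+\max_{K'}|\langle\varepsilon',w_{K'}\rangle|$.

The definition of $\widehat K$ gives $x^2-y^2\le2(x+y)z$, so $x\le y+2z$. By independence, $\mathbb Ez^2\lesssim\mathbb E\|\beta\|^2+v\,\#\mathcal K$. Finally, $y\le\|\vartheta-\Pi_K\vartheta\|+\|\beta\|+\|\Pi_K\varepsilon\|$ and $\mathbb E\|\Pi_K\varepsilon\|^2\le vJK$. ∎

Jackson's theorem on polynomial approximation gives $\|G-\Pi_KG\|\lesssim K^{-m}$. For $N'\ge N$, take the largest $K\in\mathcal K$ not exceeding $(N')^{1/(2m+1)}$. Since $\#\mathcal K\lesssim\log(2N)\lesssim(N')^{1/(2m+1)}$,
$$K^{-2m}+(K+\#\mathcal K)/N'\lesssim(N')^{-2m/(2m+1)}+1/N. \tag{S4}$$

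### S4 Proof of Theorem 2

Let $\mathfrak r_0$ be the sum of the first two terms of $\mathfrak r$, and let $\Pi_{\mathcal V}$ be the projection in the calibration step.

*Step 1: the span $\mathcal V$ approximates $AG$.* We show that
$$\mathbb E\|AG-\Pi_{\mathcal V}AG\|^2\lesssim\mathfrak r_0. \tag{S5}$$
Lemmas S3 and S4 and (S4) give $\mathbb E\|\widehat X-AG\|^2\lesssim N^{-2m/(2m+1)}$. This proves (S5) when $N_M\le N$.

Suppose now that $N_M>N$. Then $\kappa>1$, because $N_M\le N\kappa$. Write
$$\Gamma=[CG+\beta^{(2)},X^{(1)}]+[\varepsilon^{(2)},X^{(1)}].$$
We have $\mathbb E\|X^{(1)}\|^2\lesssim1$, so the first term has second moment $O(\kappa)$. Bounding the second by (S3) gives
$$\mathbb E|\Gamma|^2\lesssim\kappa+P/N,\qquad \mathbb E|\Gamma^\top w|^2\lesssim\kappa|w|^2\quad\text{for every fixed vector }w .$$
The second bound and independence of the folds give $\mathbb E|\Gamma^\top C|^2\lesssim\kappa^2$ and $\mathbb E\|\Gamma^\top\beta^{(3)}\|^2\lesssim\kappa^2/N$.

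Given $\Gamma$, the curves $U^{(3)},U^{(4)}$ satisfy the hypotheses of Lemma S4 with $\vartheta=\Gamma^\top CG$ and $v\asymp|\Gamma|^2/N$. Also $(\kappa+P/N)/N=\kappa^2/N_M$. Averaging over $\Gamma$ and using (S4) with $N'=N_M$ gives
$$\mathbb E\|\widehat U-\Gamma^\top CG\|^2\lesssim\kappa^2\mathfrak r_0. \tag{S6}$$

Next,
$$C^\top\Gamma-C^\top C\,[G,G]A^\top=C^\top C\,[G,e^{(1)}]+[C^\top\beta^{(2)},X^{(1)}]+[C^\top\varepsilon^{(2)},X^{(1)}].$$
The three terms on the right have second moments $O(\kappa^2/N)$, $O(\kappa^2/N)$ and $O(\kappa/N)$. The $r_d$th singular value of $C^\top C[G,G]A^\top$ is at least $\kappa/L^2$. By Markov's inequality, outside an event of probability $O(1/N)$, the $r_d$th singular value of $\Gamma^\top C$ is at least $\kappa/(2L^2)$.

Outside that event, the function $A(\Gamma^\top C)^+\widehat U$ has coordinates in $\mathcal V$ and is within $O(\kappa^{-1}\|\widehat U-\Gamma^\top CG\|)$ of $AG$. On that event, use $\|AG-\Pi_{\mathcal V}AG\|\le\|AG\|\lesssim1$. With (S6), this proves (S5).

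*Step 2: calibration and normalization.* The space $\mathcal V$ has dimension at most $2J$ and is independent of fold 5. Hence $\mathbb E\|\Pi_{\mathcal V}e^{(5)}\|^2\lesssim1/N$, and $\mathbb E\|\widehat\Phi-AG\|^2\lesssim\mathfrak r_0$.

Among functions with values in an $r_d$-dimensional subspace, $\widetilde A\widetilde G$ is closest to $\widehat\Phi$. Therefore $\|\widetilde A\widetilde G-AG\|\le2\|\widehat\Phi-AG\|$. Lemma S1(i) gives an orthogonal $O$, determined by folds 1–5 and the true parameter, such that
$$\omega^2:=\|\widetilde G-OG\|^2+1/N\quad\text{satisfies}\quad\mathbb E\omega^2\lesssim\mathfrak r_0 .$$

*Step 3: rotation.* If $r_d=1$ or $\|\widetilde G-OG\|>(2\sqrt L)^{-1}$, Lemma S1(ii) gives $d(\check G,G)\lesssim\omega$.

Otherwise condition on folds 1–5, and note that $\omega\lesssim1$. By Lemma S1(iii), the function $f=[\widetilde G,\widetilde G]^{-1}\widetilde G$ has $\|f\|\lesssim1$. Since $[\widetilde G,f]=I$, we have $\widetilde C^{(a)}=CO^\top+D_a+D_a'$ with
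$$D_a=[C(G-O^\top\widetilde G)+\beta^{(a)},f],\qquad D_a'=[\varepsilon^{(a)},f].$$
Here $\mathbb E|D_a|^2\lesssim\kappa\omega^2$. By (S3), $\mathbb E|Q^\top D_a'|^2\lesssim\mathbb E|Q|^2/N$ for $Q$ independent of fold $a$. In particular, $\mathbb E|D_a'|^2\lesssim P/N$.

Expand $\widetilde C^{(6)\top}\widetilde C^{(7)}-OC^\top CO^\top$. Folds 6 and 7 are independent, so the terms obey the following bounds.

| Term, up to transposition and rotation | Order of conditional second moment |
|---|---|
| $C^\top D_a$ | $\kappa^2\omega^2$ |
| $C^\top D_a'$ | $\kappa/N$ |
| $D_6^\top D_7$ | $\kappa^2\omega^4$ |
| $D_6^\top D_7'$ and $D_7^\top D_6'$ | $\kappa\omega^2/N$ |
| $(D_6')^\top D_7'$ | $P/N^2$ |

Since $\kappa/N+P/N^2=\kappa^2/N_M$, the conditional mean of $|\Lambda-OC^\top CO^\top|^2$ is $O\{\kappa^2(\omega^2+1/N_M)\}$. Lemma S1(ii) then bounds the conditional mean of $d^2(\check G,G)$ by a multiple of $\omega^2+\min(1,1/N_M)$. Take expectations and add the two blocks. ∎

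### S5 Proof of Theorem 3

Write $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Then $h$ is a metric that dominates total variation, $h^2\le\mathrm{KL}$, and $h^2$ is subadditive over products. We give the loadings random signs, a standard device from minimax testing (Ingster and Suslina, 2003). Here it has the advantage of preserving Condition 1 exactly.

**Lemma S5.** *Fix a mark family and $\theta$. For $x=(x_1,\dots,x_k)$ with $|x_i|\le R$, let $p_x=\prod_if(\cdot\,;x_i,\theta)$ and $\bar p_x=(p_x+p_{-x})/2$. Uniformly in $k$,*
$$h^2(\bar p_x,\bar p_{x'})\lesssim|x-x'|^2\min\{1,|x|^2+|x'|^2\}.$$

*Proof.* Put $w=x'-x$, and let $y$ lie on the segment from $x$ to $x'$. The score of $\bar p_y$ in direction $w$ is
$$\Psi=\varpi u_+-(1-\varpi)u_-,\qquad u_\pm=\sum_iw_i^\top\nabla_\eta\log f(W_i;\pm y_i,\theta),\qquad \varpi=\frac{p_y}{p_y+p_{-y}} .$$
By Jensen's inequality, $\int\Psi^2\bar p_y\le\frac12\int u_+^2p_y+\frac12\int u_-^2p_{-y}\lesssim|w|^2$.

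Now let $|y|\le1$, and let $\|\cdot\|_4$ denote the $L^4(p_y)$ norm. The variable $u_+$ is a sum of independent centered terms, so $\|u_+\|_4\lesssim|w|$. The Hessian bound gives $|u_+-u_-|\le2\sum_i|w_i||y_i|F(W_i)$, so $\|u_+-u_-\|_4\lesssim|w||y|$. Also
$$\log(p_y/p_{-y})=2\sum_iy_i^\top\nabla_\eta\log f(W_i;y_i,\theta)+O\Big\{\sum_i|y_i|^2F(W_i)\Big\}$$
has $L^4$ norm $O(|y|+|y|^2)=O(|y|)$. Since $|2\varpi-1|\le\frac12|\log(p_y/p_{-y})|$, we get $\|2\varpi-1\|_4\lesssim|y|$.

The identity $\Psi=(2\varpi-1)u_++(1-\varpi)(u_+-u_-)$ now gives $\int\Psi^2p_y\lesssim|w|^2|y|^2$. By symmetry the same bound holds under $p_{-y}$. The distance $h$ is at most half the integral of $(\int\Psi^2\bar p_y)^{1/2}$ along the segment, which proves the lemma. ∎

Replacing each $M_p$ by $\pm M_p$ changes neither $Z$ nor membership of $\mathcal P$. Let $\bar{\mathbb P}_\Theta$ be the law of the data averaged over independent uniform choices of these signs.

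**Lemma S6.** *Let $\Theta,\Theta'\in\mathcal P$ have all $\delta_{pj}=0$, the same $\theta_p$, and $|M_p|^2+|M_p'|^2\lesssim\kappa/P$ for all $p$. Then*
$$h^2(\bar{\mathbb P}_\Theta,\bar{\mathbb P}_{\Theta'})\lesssim n\|\log\lambda-\log\lambda'\|^2+N\|\zeta-\zeta'\|^2+\frac{N_M}{\kappa}\|MZ-M'Z'\|^2 .$$

*Proof.* Reveal the label and all marks of every attempt with $\Omega_i\neq\varnothing$. This can only increase $h$. The number $k$ of these attempts is Poisson with mean $O(N)$.

The law of the times, patterns and revealed labels does not depend on the signs. Its Kullback–Leibler divergence is bounded by a multiple of the first two terms, as in (S1).

Given these variables, the $P$ columns of marks are independent with laws $\bar p_{x_p}$, where $x_p=(M_pZ(t_i))_{i\le k}$. We have $|x_p|^2+|x_p'|^2\lesssim k\kappa/P$. By the triangle inequality, subadditivity and Lemma S5, the marks contribute at most a multiple of
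$$\mathbb E\Big\{\min(1,k\kappa/P)\sum_{i\le k}|(MZ-M'Z')(t_i)|^2\Big\}.$$
For a Poisson process, $\mathbb E\{k\sum_i\varphi(t_i)\}=(1+\mathbb Ek)\,\mathbb E\sum_i\varphi(t_i)$. The display is therefore $O\{N\min(1,N\kappa/P)\|MZ-M'Z'\|^2\}$. Finally, $N\min(1,N\kappa/P)\le2N_M/\kappa$. ∎

*Perturbation functions.* Cut $(0,\min\{1,\tau-1\})$ into $K$ equal cells. In each cell place $\dim\mathcal D+1$ disjoint, equally rescaled copies of a smooth bump.

For $\mathcal G$, replace each bump $\chi$ by $\chi(t)-\chi(t-1)$, which is orthogonal to every periodic function. In each cell, choose a combination with unit coefficient vector that is orthogonal to $\mathcal D$. For $\mathcal H$, extend the bumps periodically and choose a combination with zero mean.

In either space we obtain smooth $\phi_1,\dots,\phi_K$ with disjoint supports, $\|\phi_k\|^2\asymp1/K$, and $\sup|\phi_k^{(l)}|\lesssim K^l$ for $l\le m$.

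*A base point.* Taking $K=r_d$ and $K=r_h$ and normalizing gives $G_0,H_0$ with identity Gram matrices. Take $\nu=0$, $\mu=0$, $\delta_{pj}=0$, any $\theta_p$, and any $A,B$ satisfying Condition 1. Let $\gamma_d$ and $\gamma_h$ be the last coordinate vectors.

Form $r_d$ disjoint groups of $\lfloor P/r_d\rfloor$ marks. In group $l$, let the first coordinate of each mark's predictor load on the $l$th coordinate of $G$, with coefficient $\{(r_d+1-l)\kappa/\lfloor P/r_d\rfloor\}^{1/2}$. Set all other entries of $C$ to zero, and define $E$ likewise. Then $C^\top C=\kappa\operatorname{diag}(r_d,\dots,1)$ and $|M_p|^2\lesssim\kappa/P$.

We perturb this point in three ways, using a small constant $a>0$. For large $L$, all the resulting parameters lie in $\mathcal P$. Within each family, corresponding coordinates of any two states have positive inner product, so $d$ equals the $L^2$ distance.

*Shape.* Put $N_*=N+N_M$ and $K=\lceil N_*^{1/(2m+1)}\rceil$. For $\sigma\in\{0,1\}^K$, add $aK^{-m}\sum_k\sigma_k\phi_k$ to the first coordinate of a block of dimension $r_*$. If $r_*\ge2$, this leaves $\lambda$ unchanged. If $r_*=1$, reset $\gamma_d=\gamma_h=0$ to the same effect. For adjacent $\sigma,\sigma'$, Lemma S6 gives $h^2\lesssim N_*a^2K^{-2m-1}\le a^2$.

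*Scale.* Put $u=aN^{-1/2}$. Multiply $Z_0$ by $1+u$, and divide $M,\gamma_d,\gamma_h$ by $1+u$. Only $\zeta$ changes, so $h^2\lesssim Nu^2=a^2$. The two states are at distance of order $u$.

*Orientation.* Suppose $r_*\ge2$, say $r_d\ge2$. Let $O$ rotate the first two coordinates through the angle $u=a(1+N_M)^{-1/2}$. Replace $(G_0,A,\gamma_d)$ by $(OG_0,AO^\top,O\gamma_d)$, and keep $C$. Then $\lambda$ and $\zeta$ are unchanged, so $h^2\lesssim N_Mu^2\le a^2$. The two states are again at distance of order $u$.

*Conclusion.* Each family is a hypercube, of dimension $K=1$ in the last two cases. For small $a$, the mixtures at adjacent vertices are within total variation $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that any estimator of the vertex then has expected Hamming error at least $K/4$ at some vertex. Since this error is at most $K$, it is at least $K/8$ with probability at least $1/8$.

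Apply this to the vertex $\bar\sigma$ whose state is nearest to $\bar Z$ in $d$. The triangle inequality gives $d(\bar Z,Z_\sigma)\ge d(Z_{\bar\sigma},Z_\sigma)/2$. So at some vertex, with probability at least $1/8$, the loss $d^2(\bar Z,Z_\sigma)$ is at least a constant times $N_*^{-2m/(2m+1)}$, $N^{-1}$ or $(1+N_M)^{-1}$, according to the family.

A probability under a mixture is at most its maximum over the signs. The largest of the applicable terms is at least $\mathfrak r/3$. ∎

### S6 Proofs of Corollary 1 and Proposition 1

*Corollary 1.* All three statements follow from the definition of $\mathfrak r$ and the relation $N_M/N\asymp\min(\kappa,N\kappa^2/P)$. ∎

*Proposition 1.* If $r_*\ge2$, all three families in Section S5 lie in $\mathcal P_+$. The claim then follows from that proof and Theorem 2.

Let $r_*=1$. For the lower bound, keep $\gamma_d=\gamma_h=1$ in the shape family and take $N_*=n+N_M$. Lemma S6 still gives $h^2\lesssim a^2$, because $N\le n$. The scale family is unchanged.

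For the upper bound, let $Q$ be the number of all attempts in a given fold and bin. It is Poisson with mean $\rho\asymp n/b\gtrsim\sqrt N$. Put $y=(Q+1)/\rho$. Poisson moment formulas give $\mathbb E(y-1)^8\lesssim\rho^{-4}$ and $\mathbb Ey^{-4}\le24$. Combining these with $|\log y-(y-1)|\le(y-1)^2/y$ and Cauchy–Schwarz gives
$$\log(Q+1)=\log\rho+(Q-\rho)/\rho+\Delta,\qquad \mathbb E\Delta^2\lesssim\rho^{-2}\lesssim1/N .$$

Since $\log\lambda$ is Lipschitz, $\log\rho=\log\{n\tau/(7b)\}+\log\lambda(t)+O(1/b)$ on the bin. The terms $(Q-\rho)/\rho$ are centered and independent across bins, with variance $O(b/n)$. Applying $T_d$ to the step function $\log(Q+1)$ therefore gives $\gamma_dG+\beta+\varepsilon$, where $\mathbb E\|\beta\|^2\lesssim1/N$ and $\varepsilon$ is an $O(1/n)$-noise.

By Lemma S4 and (S4), smoothing this curve with folds 3 and 4 estimates $\gamma_dG$ with risk $O(n^{-2m/(2m+1)}+1/N)$. Add the smoothed curve to $\mathcal V$. As $\gamma_d$ is a scalar with $|\gamma_d|\ge1/L$, the left side of (S5) is now bounded by the smaller of this rate and $\mathfrak r_0$. The rest of Section S4 is unchanged. ∎

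## References

Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4, 329–375.

Brown, L. D., Cai, T. T., and Zhou, H. H. (2010). Nonparametric regression in exponential families. *Annals of Statistics*, 38, 2005–2046.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Annals of Statistics*, 39, 2330–2355.

Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Annals of Statistics*, 46, 60–89.

Chen, F., Chen, Y., Ying, Z., and Zhou, K. (2025). Dynamic factor analysis of high-dimensional recurrent events. *Biometrika*, 112, asaf028.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

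Lyu, Z. and Yuan, M. (2025). Weak factor analysis via temporally weighted PCA. arXiv:2508.15675.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, 3–17. Springer.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1738. Springer.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1040–1053.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xu, Z. and Gu, Y. (2026). Covariate-assisted grade of membership models via shared latent geometry. arXiv:2601.17265.

Yu, Y., Wang, T., and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102, 315–323.

Zhang, S. and Ouyang, J. (2026). Mental health support hotlines as capacity-limited services: joint modeling of demand, assessment, and unassessed calls. arXiv:2609.38813.

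Zhang, X., Xu, G., and Zhu, J. (2022). Joint latent space models for network data with high-dimensional node variables. *Biometrika*, 109, 707–720.
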